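\documentclass[draftclsnofoot,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,cite,url}
\usepackage[cmex10]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\newcommand{\Rsum}{R_{\sf sum}}
\newcommand{\BT}{{\sf BT}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}

\title{Berger-Tung Coding Is Exactly Optimal for a Class of\\ Context-Aware CEO Problems under Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
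\maketitle

\begin{abstract}
The discrete CEO problem under Hamming distortion is understood mainly through the exponent with which its error probability decays in the sum rate. We determine the error probability itself when the CEO's context information contains a \emph{soft cue}, that is, a continuous observation of the source that does not affect the sensors' channels. The source and observation alphabets are arbitrary finite sets. Suppose that the log-odds given the context have a density bounded below by an inverse polynomial, and that the $L$ sensors are identical, distinguish the source letters, and have a strictly positive channel. We prove that Berger-Tung coding is exactly optimal at every sum rate above $C\log(2L)$, where $C$ does not depend on $L$. The rate per sensor may thus vanish, and the cue may be present on an arbitrarily small fraction of the symbols. For unrestricted $L$, including the limit $L\to\infty$, the Berger-Tung formula is correct up to a term that is doubly exponentially small in the sum rate. If the density is also bounded above, we obtain the whole rate region for nonidentical sensors with positive channels, at all distortions below an inverse polynomial in $L$. For such sensors and a Gaussian cue of sufficiently high signal-to-noise ratio, we obtain it at every distortion. The proof shows that averaging over the cue makes the error probability more concave than a multiple of the conditional entropy. Finite context alphabets without a cue are not covered.
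\end{abstract}

\section{Introduction} \label{sec:intro}
A fusion center that classifies an object from the compressed reports of many sensors usually has some knowledge of its own. Part of this context, such as the lighting, tells it how to read the reports. Another part bears on the object directly. For instance, the fusion center may have a detector whose soft output is unreliable for a distant object and very reliable for a close one. We call the first part the \emph{state} and the second the \emph{cue}. A designer of such a system wants to know the smallest error probability that a given communication budget allows, and which codes attain it.

Berger, Zhang, and Viswanathan \cite{BergerZV1996} posed this question, without context, as the CEO problem. Here $L$ sensors observe a discrete source through independent noisy channels and encode their observations separately at sum rate $\Rsum$. They found the exponent of the error probability as first $L$ and then $\Rsum$ tend to infinity. Seo, Lim, and Kim \cite{SeoLK2023} gave the CEO a finite-valued context and studied the corresponding exponent. Both works attain the exponent by quantization and binning, and neither determines the error probability at a finite rate.

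Exact solutions of CEO problems have relied on special structure. They are known for lossless recovery \cite{GelfandP1979}, for the quadratic Gaussian problem \cite{Oohama2005,PrabhakaranTR2004}, for the sum rate of a binary erasure problem \cite{WagnerA2008}, and for logarithmic loss \cite{CourtadeW2014}, also with side information \cite{UgurAZ2020}. For Hamming distortion the literature offers bounds, even for a binary source \cite{HeZKJM2016,NangirAAC2018}. The Berger-Tung scheme \cite{Tung1978} is the natural candidate, but it is suboptimal for some multiterminal problems \cite{KornerM1979,WagnerKA2011}. Recently, Chen, Sun, and Xu proved it optimal for two encoders that reproduce their own finite-alphabet observations with small distortions \cite{ChenSX2026a}, and found the sum rate for doubly symmetric binary sources over a range of parameters \cite{ChenSX2026b}. A many-sensor CEO problem is different in that each sensor may describe its observation very coarsely, even when the final error probability is small.

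This work shows that context, which might be expected to complicate the problem, can make it exactly solvable. A CEO that only needs a hard decision might save rate by never learning how confident the sensors are. With a soft cue this is costly, because the confidence is needed to weigh the reports against the cue. The main contributions are as follows.
\begin{itemize}
\item For identical sensors that distinguish the source letters through a positive channel, and a cue with polynomial tails, we prove that the optimal error probability equals the single-letter Berger-Tung expression whenever $\Rsum\ge C\log(2L)$ (Theorem \ref{thm:sum}). For all $L$ and large $\Rsum$, the two differ by at most $\exp(-e^{c\Rsum})$, even if the channel has zeros.
\item For nonidentical sensors with positive channels, and a cue whose log-odds density is bounded above and below, we determine the whole rate region below an explicit distortion level (Theorem \ref{thm:region}). For a sufficiently accurate Gaussian cue we determine it at all distortions, with a closed-form threshold in the binary symmetric case (Corollaries \ref{cor:gauss} and \ref{cor:bsc}).
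\end{itemize}

The converse builds on earlier ideas. Revealing the source at all other time instants goes back to \cite{BergerZV1996} and underlies the outer bound of Wagner and Anantharam \cite{WagnerA2008}. Courtade and Weissman \cite{CourtadeW2014} showed that it gives a tight bound under logarithmic loss. That averaging threshold decisions produces a smooth scoring rule is classical for two hypotheses \cite{Schervish1989}. What is new here is the curvature comparison in Lemma \ref{lem:curv} and its use to close the gap under Hamming distortion.

Section \ref{sec:formulation} states the problem and the results. Sections \ref{sec:achievability} and \ref{sec:converse} prove achievability and the converse, Section \ref{sec:region} treats the rate region, Section \ref{sec:example} gives examples, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement and Main Result} \label{sec:formulation}
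\subsection{Problem Statement}
Let $(X(t),S(t))$, $t=1,2,\ldots$, be i.i.d.\ copies of $(X,S)$. The source $X$ takes values in a finite set $\Xc$ of size $M\ge2$. The context $S=(K,T)$ consists of a state $K$ and a cue $T$, both with values in standard Borel spaces. Sensor $\ell\in[1:L]$ observes $Y_\ell^n$ through a memoryless channel $p_\ell(y|x,k)$ with a finite output alphabet $\Yc$. Given $(X,K)$, the variables $Y_1,\ldots,Y_L,T$ are independent. The model of \cite{SeoLK2023} has a finite state, a constant cue, and identical channels. We call the channels \emph{positive} if $p_\ell(y|x,k)\ge w$ for some $w>0$ and all $\ell,y,x,k$.

Sensor $\ell$ maps $Y_\ell^n$ to a message $C_\ell$ with at most $e^{nR_\ell}$ values. The CEO forms $\wh X^n$ from $(C^L,S^n)$ and incurs the error frequency
\[
P_e^{(n)}=\frac1n\sum_{t=1}^n\PP[\wh X(t)\ne X(t)].
\]
Write $\bR=(R_1,\ldots,R_L)$, and let $\Rc$ be the closure of the set of pairs $(\bR,D)$ for which some code has $P_e^{(n)}\le D$. The quantity of interest is
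\[
P_e(L,\Rsum)=\min\Big\{D:(\bR,D)\in\Rc,\ \sum_\ell R_\ell\le\Rsum\Big\}.
\]
For identical sensors, its limit as $L\to\infty$ is the function $P_e(\Rsum)$ whose exponent is studied in \cite{BergerZV1996,SeoLK2023}.

\medskip
\noindent\emph{Notation:} Logarithms are natural and $H_2$ is the binary entropy. We write $U^\ell=(U_1,\ldots,U_\ell)$ and $U(\Lc)=(U_\ell)_{\ell\in\Lc}$, and $X(t^c)$ is $X^n$ with $X(t)$ omitted. Let $\pi_x=\PP[X=x|S]$. For a finite-valued $V$, put
\[
\ee(V)=1-\E\Big[\max_x\PP[X=x|V,S]\Big],\qquad \hh(V)=H(X|V,S).
\]
The error probability from context alone, in the worst state, is $\ee_*=\operatorname{ess\,sup}\E[1-\max_x\pi_x\,|\,K]$.

\subsection{Main Result}
Let $U_\ell$ be generated from $Y_\ell$ by independent test channels $p(u_\ell|y_\ell)$ with at most $|\Yc|$ outputs. The Berger-Tung region $\Rc_\BT$ is the convex hull of all $(\bR,D)$ such that, for some test channels and some ordering of the sensors,
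\begin{equation} \label{eq:BT}
R_\ell\ge I(U_\ell;Y_\ell|U^{\ell-1},S)\quad\text{for all }\ell,\qquad D\ge\ee(U^L).
\end{equation}
These rates are the corner points of the usual Berger-Tung polyhedron \cite{ChenB2008}. The corresponding error probability $P_\BT(L,\Rsum)$ is the lower convex envelope, in $\Rsum$, of
\begin{equation} \label{eq:PBT}
\min\big\{\ee(U^L):\ I(U^L;Y^L|S)\le\Rsum\big\}.
\end{equation}

Our assumption on the cue concerns the margin by which the context favors one letter over its closest rival.

\begin{defi} \label{def:omega}
For $x\ne x'$, let $\Delta_{xx'}=\log(\pi_x/\pi_{x'})$, and let $\Ec_{xx'}$ be the event that $\pi_{x'}\ge\pi_{x''}$ for all $x''\ne x$. For $\Lambda\ge1$, let $\omega(\Lambda)$ be the largest and $\Omega(\Lambda)$ the smallest constant such that, for almost every $k$, all $x\ne x'$, and all Borel sets $B\subset[0,\Lambda]$ of Lebesgue measure $|B|$,
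\begin{align*}
\PP[X=x,\ \Ec_{xx'},\ \Delta_{xx'}\in B\,|\,K=k]&\ge\omega(\Lambda)|B|,\\
\PP[X=x,\ \Delta_{xx'}\in B\,|\,K=k]&\le\Omega(\Lambda)|B|.
\end{align*}
The cue has \emph{polynomial tails} if $\omega(\Lambda)\ge c_0\Lambda^{-\beta}$ for some $c_0,\beta>0$ and all $\Lambda\ge1$.
\end{defi}

\begin{thm} \label{thm:sum}
Suppose that the cue has polynomial tails, that the sensors are identical, and that for some $\zeta\in(0,1)$,
\begin{equation} \label{eq:zeta}
\sum_y\sqrt{p(y|x,k)p(y|x',k)}\le\zeta\quad\text{for all $k$ and all $x\ne x'$}.
\end{equation}
There are constants $c,R_0>0$, independent of $L$, such that the following hold for all $\Rsum\ge R_0$.
\begin{enumerate}
\item[(a)] If the channel is positive, then
\[
P_e(L,\Rsum)=P_\BT(L,\Rsum)\quad\text{for every }L\le e^{c\Rsum}.
\]
\item[(b)] For every $L$, and hence also in the limit $L\to\infty$,
\[
0\le P_\BT(L,\Rsum)-P_e(L,\Rsum)\le\exp\big(-e^{c\Rsum}\big).
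\]
\end{enumerate}
\end{thm}

\begin{thm} \label{thm:region}
Suppose that the channels are positive, and let $\Lambda=\max\{1,L\log(1/w)\}$. Suppose that $\omega(\Lambda)>0$ and $\Omega(\Lambda)<\infty$, and define
\begin{equation} \label{eq:constants}
\tau=\frac{\omega(\Lambda)}{\min\{1,4e^\Lambda\ee_*\}},\qquad
\gamma=4M^2(M+2)\frac{\Omega(\Lambda)}{\omega(\Lambda)},\qquad
\Gamma=\frac{\gamma}{w^3}.
\end{equation}
\begin{enumerate}
\item[(a)] The regions $\Rc$ and $\Rc_\BT$ contain the same points with
\[
D<D_0:=\frac{\tau}{\Gamma(1+\Gamma L\log|\Yc|)}.
\]
\item[(b)] If $\Gamma\ee_*\le\tau$, then $\Rc=\Rc_\BT$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Section \ref{sec:achievability} gives achievability. The converses for the two theorems are in Sections \ref{sec:converse} and \ref{sec:region}.
\end{IEEEproof}

Theorem \ref{thm:sum}(a) applies as soon as $\Rsum\ge C\log(2L)$ for a suitable $C$, so the average rate per sensor can be as small as a constant times $(\log L)/L$. The correction in part (b) is negligible, since for a positive channel $P_\BT$ decays at most exponentially in $\Rsum$; see \eqref{eq:lower}. In Theorem \ref{thm:region}(a), polynomial tails and a bounded $\Omega$ give $D_0\ge c'L^{-3\beta-1}$ for a constant $c'>0$. Under \eqref{eq:zeta} the smallest attainable distortion is exponentially small in $L$, so most of the distortion range is covered on a logarithmic scale.

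The results relate to the closest earlier ones as follows.
\begin{itemize}
\item The works \cite{BergerZV1996,SeoLK2023} concern the limit of $-\log P_e(\Rsum)/\Rsum$, whereas Theorem \ref{thm:sum} concerns the error probability at a given rate. The price is the cue. Take any instance of the model in \cite{SeoLK2023} with $p(x,s)>0$ and a positive channel. By Corollary \ref{cor:heavy}, it satisfies Theorem \ref{thm:sum} once we add a cue that is present with an arbitrarily small probability. The constant $R_0$ grows as that probability decreases.
\item In \cite{CourtadeW2014} the loss is the conditional entropy, which cancels the one term of the converse that resists single-letterization. Here the loss remains the Hamming loss. It does not cancel that term, but it dominates its variation.
\end{itemize}

\section{Proof of Achievability} \label{sec:achievability}
\subsection{Coding Rate}
\begin{prop} \label{prop:ach}
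$\Rc_\BT\subset\Rc$.
\end{prop}
\begin{IEEEproof}
Let $S_m$ be increasingly fine finite quantizations that generate the $\sigma$-field of $S$. We use the Berger-Tung theorem with finite side information \cite{Tung1978}, in the form of \cite[Proposition 1]{WagnerA2008}. It states that $(\bR,D)$ is achievable if some estimate based on $(U^L,S_m)$ has error probability at most $D$ and
\begin{equation} \label{eq:subset}
\sum_{\ell\in\Lc}R_\ell\ge H(U(\Lc)|U(\Lc^c),S_m)-\sum_{\ell\in\Lc}H(U_\ell|Y_\ell)\quad\text{for all }\Lc\subset[1:L].
\end{equation}
By martingale convergence, the entropies and the best error probability converge to their values with $S$ in place of $S_m$. The rates in \eqref{eq:BT} equal $H(U_\ell|U^{\ell-1},S)-H(U_\ell|Y_\ell)$. They satisfy the limiting form of \eqref{eq:subset} by the chain rule, since conditioning reduces entropy. Closure and time sharing complete the proof.
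\end{IEEEproof}

\subsection{Supporting Hyperplanes}
The region $\Rc_\BT$ is the convex hull of a compact set plus the nonnegative orthant, so it is closed. We now record its support function. By the Markov chain $(X,S,U^{\ell-1})-Y_\ell-U_\ell$ and the conditional independence of the sensors, the rate in \eqref{eq:BT} equals $N_\ell+I_\ell$, where
\[
N_\ell=I(U_\ell;Y_\ell|X,S),\qquad I_\ell=I(X;U_\ell|U^{\ell-1},S)=\hh(U^{\ell-1})-\hh(U^\ell).
\]
Given nonnegative weights $\mu$, we always label the sensors so that $\mu_1\le\cdots\le\mu_L$. For a second nonnegative vector $\nu$, define
\begin{equation} \label{eq:F}
F(\mu,\nu)=\min\Big\{\sum_\ell\mu_\ell N_\ell+\sum_\ell\nu_\ell I_\ell+\ee(U^L)\Big\},
\end{equation}
where the minimum is over test channels. Appendix \ref{app:card} shows that allowing larger finite output alphabets does not change it.

Exchanging two adjacent sensors in \eqref{eq:BT} preserves the sum of their rates and does not increase the rate of the one that moves later. Hence the order of increasing weights is best, and
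\begin{equation} \label{eq:support}
\min_{(\bR,D)\in\Rc_\BT}\{\mu\cdot\bR+D\}=F(\mu,\mu).
\end{equation}

\section{Proof of Converse} \label{sec:converse}
We first bound the weighted rate of an arbitrary code by $F$ plus a remainder. We then show that the cue controls the remainder.

\subsection{Coding Rate Analysis}
Fix a code. For each $t$ and each value of $S(t^c)$, regard $(X(t),S(t))$ as the pair $(X,S)$ and consider the two observations
\begin{equation} \label{eq:VV}
V=C^L,\qquad V'=(C^L,X(t^c)).
\end{equation}
Let $\delta_\ee$ and $\delta_\hh$ be the averages of $\ee(V)-\ee(V')$ and $\hh(V)-\hh(V')$ over $t$ and $S(t^c)$. They measure how much a genie who reveals $X(t^c)$ lowers the error probability and the entropy.

\begin{prop} \label{prop:rate}
Let $\nu_1\le\cdots\le\nu_L$ and $0\le\nu_\ell\le\mu_\ell$. Every code satisfies
\begin{equation} \label{eq:conv}
\mu\cdot\bR+P_e^{(n)}\ge F(\mu,\nu)+\delta_\ee-\nu_L\delta_\hh.
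\end{equation}
\end{prop}
\begin{IEEEproof}
Let $h_\ell=H(X^n|C^\ell,S^n)$ for $0\le\ell\le L$. Given $(X^n,S^n)$, the messages are independent, and so are the letters of $Y_\ell^n$. Therefore
\begin{align*}
nR_\ell&\ge H(C_\ell|C^{\ell-1},S^n)=(h_{\ell-1}-h_\ell)+I(Y_\ell^n;C_\ell|X^n,S^n)\\
&\ge(h_{\ell-1}-h_\ell)+\sum_tI(Y_\ell(t);C_\ell|X^n,S^n).
\end{align*}
Multiply by $\mu_\ell$, lower the weight of the nonnegative term $h_{\ell-1}-h_\ell$ to $\nu_\ell$, and sum over $\ell$. With $\nu_0=0$, summation by parts gives
\begin{equation} \label{eq:parts}
n\,\mu\cdot\bR\ge\sum_{\ell,t}\mu_\ell I(Y_\ell(t);C_\ell|X^n,S^n)+\sum_{\ell=0}^{L-1}(\nu_{\ell+1}-\nu_\ell)h_\ell-\nu_Lh_L.
\end{equation}

Put $Q_t=(X(t^c),S(t^c))$. It is independent of $(X(t),S(t),Y^L(t))$. Given $Q_t$, the blocks $Y_\ell(t^c)$ are independent across $\ell$, so the messages $U_\ell:=C_\ell$ are outputs of independent test channels with inputs $Y_\ell(t)$. Let a bar denote the average of a single-letter quantity for these test channels over $t$ and $Q_t$. The first sum in \eqref{eq:parts} is $n\sum_\ell\mu_\ell\overline{N_\ell}$. Moreover,
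\begin{align*}
h_\ell&\ge\sum_tH(X(t)|C^\ell,S(t),Q_t)=n\,\overline{\hh(U^\ell)},\\
h_L&\le\sum_tH(X(t)|C^L,S^n)=n\big(\overline{\hh(U^L)}+\delta_\hh\big),\\
P_e^{(n)}&\ge\overline{\ee(U^L)}+\delta_\ee.
\end{align*}
Substituting these bounds and undoing the summation by parts yields
\[
\mu\cdot\bR+P_e^{(n)}\ge\sum_\ell\mu_\ell\overline{N_\ell}+\sum_\ell\nu_\ell\overline{I_\ell}+\overline{\ee(U^L)}+\delta_\ee-\nu_L\delta_\hh.
\]
For each $t$ and each value of $Q_t$, the objective in \eqref{eq:F} is at least $F(\mu,\nu)$.
\end{IEEEproof}

\subsection{Detection Error Probability}
We want to show that $\delta_\ee\ge\nu_L\delta_\hh$. Without a cue, the genie can lower the entropy without changing any decision. The next lemma excludes this.

For $a\in[0,\infty)^\Xc$, let $z_x=a_x\pi_x$ and $\bar z=\sum_xz_x$, and define
\[
\Phi_k(a)=\E\Big[\bar z-\max_xz_x\,\Big|\,K=k\Big],\qquad
\Psi_k(a)=\E\Big[\sum_xz_x\log\frac{\bar z}{z_x}\,\Big|\,K=k\Big].
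\]
Both functions are continuous and homogeneous of degree one. If $V-(X,K)-T$ is a Markov chain, then
\begin{equation} \label{eq:functional}
\ee(V)=\E\sum_v\Phi_K\big(p(v|\cdot,K)\big),\qquad \hh(V)=\E\sum_v\Psi_K\big(p(v|\cdot,K)\big).
\end{equation}
Let $\Ac_\Lambda$ be the convex cone of nonnegative vectors with $a_x\le e^\Lambda a_{x'}$ for all $x,x'$.

\begin{lem} \label{lem:curv}
Let $\Lambda\ge1$ satisfy $\omega(\Lambda)>0$, and define $\tau,\gamma$ by \eqref{eq:constants} with this $\Lambda$. For almost every $k$, the function $\Phi_k-\tau\Psi_k$ is concave on $\Ac_\Lambda$. If $\Omega(\Lambda)<\infty$, then so is $\gamma\Psi_k-\Phi_k$.
\end{lem}
\begin{IEEEproof}
Fix $k$, condition throughout on $K=k$, and abbreviate $\omega(\Lambda),\Omega(\Lambda)$ to $\omega,\Omega$. Consider a segment $a(\theta)=a+\theta v$ between two nonzero points of $\Ac_\Lambda$. All its coordinates are positive. Let $r_x=v_x/a_x(\theta)$, let $x^*$ index a largest coordinate of $a(\theta)$, and put
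\[
q(\theta)=\max_xa_x(\theta)(r_x-r_{x^*})^2.
\]
We can choose $x^*$ to be constant on each of finitely many intervals. We will show that, as measures in $\theta$,
\begin{align}
\omega q&\le-\Phi_k''\le4M^2\Omega q,\label{eq:Phi2}\\
\frac{\omega}{M+2}\,q&\le-\Psi_k''\le\min\{1,4e^\Lambda\ee_*\}\,q.\label{eq:Psi2}
\end{align}
These inequalities imply the lemma.

\medskip
\noindent\emph{Error probability:} Each $z_x$ is affine in $\theta$. Hence $-\Phi_k''$ is the expectation of the measure that places, at each kink of $\max_xz_x$, the increase in slope at that kink.

Let $\lambda_{xx'}(\theta)=\log(a_{x'}(\theta)/a_x(\theta))$. Its derivative is $r_{x'}-r_x$, which either vanishes identically or never vanishes. The lines $z_x$ and $z_{x'}$ meet at a positive height at $\theta$ exactly when $\Delta_{xx'}=\lambda_{xx'}(\theta)$. Their slopes then differ by $a_x\pi_x|r_x-r_{x'}|$. In an expectation, the factor $\pi_x$ acts as the indicator of $X=x$.

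For the lower bound, fix $x\ne x^*$, so that $\lambda_{xx^*}\in[0,\Lambda]$. If $\Ec_{xx^*}$ occurs and $\Delta_{xx^*}=\lambda_{xx^*}(\theta)$, then $z_x=z_{x^*}\ge z_{x''}$ for every other $x''$. Both lines attain the maximum, so the slope increases by at least their difference in slope. Definition \ref{def:omega} and the change of variable $d\lambda=|r_x-r_{x^*}|\,d\theta$ give
\[
-\Phi_k''\ge\omega\,a_x(r_x-r_{x^*})^2.
\]
This holds for every $x$, which proves the first inequality in \eqref{eq:Phi2}.

For the upper bound, the increase in slope at any kink is the difference in slope of two lines $x,x'$ that meet there. Label them so that $a_x\le a_{x'}$. Then $\lambda_{xx'}\in[0,\Lambda]$, and the same change of variable gives
\[
-\Phi_k''\le\Omega\sum_{(x,x'):\,a_x\le a_{x'}}a_x(r_x-r_{x'})^2.
\]
Each summand is at most $2a_x(r_x-r_{x^*})^2+2a_{x'}(r_{x'}-r_{x^*})^2\le4q$.

\medskip
\noindent\emph{Entropy:} Since $dz_x/d\theta=z_xr_x$, differentiating twice gives
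\begin{equation} \label{eq:variance}
-\Psi_k''=\E\Big[\min_{\rho\in\mathbb R}\sum_xz_x(r_x-\rho)^2\Big]
=\E\Big[\sum_{\{x,x'\}}\frac{z_xz_{x'}}{\bar z}(r_x-r_{x'})^2\Big].
\end{equation}
The choice $\rho=r_{x^*}$ bounds this by $q$. Alternatively, choose $\rho=r_{\hat x}$, where $\hat x$ maximizes $\pi_x$. The term $x=\hat x$ vanishes, and $a_x(r_x-r_{\hat x})^2\le2q+2e^\Lambda q$ for the others. This gives the bound $4e^\Lambda\ee_*q$.

For the lower bound, let $x\ne x^*$ attain the maximum in $q$. Let $B\subset[0,\Lambda]$ be an interval of length one that contains $\lambda_{xx^*}(\theta)$. On the event $\Ec_{xx^*}\cap\{\Delta_{xx^*}\in B\}$ we have $z_x\le ez_{x^*}$ and $z_{x''}\le z_{x^*}$ for $x''\ne x$. Thus $\bar z\le(M+2)z_{x^*}$ there. Keeping only this event and the pair $\{x,x^*\}$ in \eqref{eq:variance} gives $-\Psi_k''\ge\omega q/(M+2)$.
\end{IEEEproof}

\begin{cor} \label{cor:compare}
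Under the assumptions of Lemma \ref{lem:curv}, let $V'$ be finite-valued with $V'-(X,K)-T$, and let $V$ be a function of $V'$. If $p(v'|\cdot,k)\in\Ac_\Lambda$ for all $v'$ and $k$, then
\begin{equation} \label{eq:compare}
\tau\,[\hh(V)-\hh(V')]\le\ee(V)-\ee(V')\le\gamma\,[\hh(V)-\hh(V')],
\end{equation}
where the second inequality requires $\Omega(\Lambda)<\infty$.
\end{cor}
\begin{IEEEproof}
Each vector $p(v|\cdot,k)$ is a sum of vectors $p(v'|\cdot,k)$. A concave homogeneous function on a convex cone is superadditive, so the claim follows from \eqref{eq:functional} and Lemma \ref{lem:curv}.
\end{IEEEproof}

The likelihood of $V'$ in \eqref{eq:VV} is
\[
p(x(t^c)|s(t^c))\prod_{\ell=1}^L\sum_yp_\ell(y|x,k)\,\PP[C_\ell=c_\ell|Y_\ell(t)=y,\,x(t^c),s(t^c)].
\]
For positive channels, each of the $L$ factors changes by a ratio of at most $1/w$ as $x$ varies. Hence
\begin{equation} \label{eq:key}
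\delta_\ee\ge\tau\delta_\hh\qquad\text{whenever }\Lambda\ge\max\{1,L\log(1/w)\}.
\end{equation}
When the likelihood ratios are not bounded, we bound them by adding a small amount of noise.

\begin{lem} \label{lem:noise}
Let $\Lambda\ge\max\{1,\log M\}$, $\epsilon=Me^{-\Lambda}$, and $0\le\eta\le\omega(\Lambda)$. For any channels, any $L$, and any code,
\[
\delta_\ee-\eta\delta_\hh\ge-\xi(\Lambda),\qquad \xi(\Lambda):=\epsilon(1+\log M)+H_2(\epsilon).
\]
\end{lem}
\begin{IEEEproof}
The case $\eta=0$ is clear, so assume $\eta>0$. Take $V,V'$ from \eqref{eq:VV}. Let $J$ be an independent Bernoulli variable with mean $\epsilon$. If $J=0$, set $\wt V'=V'$. If $J=1$, draw $\wt V'$ afresh from $M^{-1}\sum_xp(\cdot|x,K)$. Let $\wt V$ be the function of $\wt V'$ that corresponds to $V$.

A likelihood vector $a$ becomes $(1-\epsilon)a+\epsilon M^{-1}(\sum_xa_x)\mathbf 1$. Its entries lie between $\epsilon M^{-1}\max_xa_x$ and $\max_xa_x$, so it belongs to $\Ac_\Lambda$. Since $\eta\le\omega(\Lambda)\le\tau$, Corollary \ref{cor:compare} gives
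\[
\ee(\wt V)-\eta\hh(\wt V)\ge\ee(\wt V')-\eta\hh(\wt V').
\]
Given $K$, the variable $\wt V$ is a degraded version of $V$, and it equals $V$ when $J=0$. Conditioning on $J$ lowers entropy by at most $H_2(\epsilon)$. Therefore
\[
0\le\ee(\wt V)-\ee(V)\le\epsilon,\qquad 0\le\hh(\wt V)-\hh(V)\le\epsilon\log M+H_2(\epsilon),
\]
and the same holds for $V'$. Combine these bounds, use $\eta\le\omega(\Lambda)\le1$, and average.
\end{IEEEproof}

\subsection{Final Step of Converse}
We now prove Theorem \ref{thm:sum}. Let $\Rsum>1$, and let $-\eta$ be a subgradient at $\Rsum$ of the convex nonincreasing function $P_\BT(L,\cdot)$. By \eqref{eq:support},
\begin{equation} \label{eq:tangent}
F(\eta\mathbf 1,\eta\mathbf 1)=\eta\Rsum+P_\BT(L,\Rsum).
\end{equation}
By convexity,
\[
0\le\eta\le P_\BT(L,\Rsum-1)-P_\BT(L,\Rsum).
\]
Let $m=\lfloor(\Rsum-1)/\log|\Yc|\rfloor$. If $L\le m$, then rate $\Rsum-1$ suffices to take $U^L=Y^L$, and $\eta=0$. Otherwise, let $m$ sensors send their observations and let the others be silent. The union and Bhattacharyya bounds give $P_\BT(L,\Rsum-1)\le M\zeta^m$. In both cases,
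\[
\eta\le M\zeta^m\le C_1e^{-c_1\Rsum}
\]
for positive constants $C_1,c_1$ that do not depend on $L$.

Put $c=c_1/(4\beta)$ and $\Lambda=e^{2c\Rsum}$. Then $\omega(\Lambda)\ge c_0e^{-c_1\Rsum/2}$, which exceeds $\eta$ for all $\Rsum\ge R_0$ if $R_0$ is large enough. Apply Proposition \ref{prop:rate} with $\mu=\nu=\eta\mathbf 1$.

For part (a), enlarge $R_0$ so that $L\le e^{c\Rsum}$ implies $L\log(1/w)\le\Lambda$. By \eqref{eq:key}, the remainder in \eqref{eq:conv} is nonnegative for every code. Taking the closure and using \eqref{eq:tangent}, we obtain
\[
\eta\Rsum+P_e(L,\Rsum)\ge\eta\Rsum+P_\BT(L,\Rsum).
\]
For part (b), Lemma \ref{lem:noise} gives the same inequality with $\xi(\Lambda)$ subtracted on the right. Since $\xi(\Lambda)=O(\Lambda e^{-\Lambda})$, it is at most $e^{-\sqrt\Lambda}=\exp(-e^{c\Rsum})$ for large $R_0$. Proposition \ref{prop:ach} supplies $P_e\le P_\BT$ in both parts. \hfill\IEEEQED

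\section{The Rate Region} \label{sec:region}
This section proves Theorem \ref{thm:region}. Given $\mu$, let $\nu_\ell=\min\{\mu_\ell,\tau\}$. Proposition \ref{prop:rate} and \eqref{eq:key} show that
\begin{equation} \label{eq:outer}
\mu\cdot\bR+D\ge F(\mu,\nu)\qquad\text{for all }(\bR,D)\in\Rc.
\end{equation}
This matches \eqref{eq:support} if all weights are at most $\tau$. The difficulty is that some sensors may have large weights even when the distortion is small. We show that such sensors can be silenced.

\begin{lem} \label{lem:drop}
Under the assumptions of Theorem \ref{thm:region}, any test channels satisfy
\[
\ee(U^{\ell-1})-\ee(U^\ell)\le\gamma I_\ell\le\Gamma\,\ee(U^\ell)\,N_\ell.
\]
\end{lem}
\begin{IEEEproof}
The first inequality is \eqref{eq:compare}. For the second, let $p_{x,k}$ be the law of $U_\ell$ given $(X,K)=(x,k)$, and let
\[
N_{x,k}=I(U_\ell;Y_\ell|X=x,K=k)=\min_r\sum_yp_\ell(y|x,k)\,D\big(p_{U_\ell|Y_\ell=y}\,\|\,r\big).
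\]
The minimum is attained at $r=p_{x,k}$. Any two of the distributions $p_\ell(\cdot|x,k)$ are within a factor $1/w$ of each other, so $N_{x,k}\le N_\ell/w$ for all $x,k$. By the convexity of divergence,
\begin{equation} \label{eq:KL}
D(p_{x,k}\|p_{x',k})\le\sum_yp_\ell(y|x,k)\,D\big(p_{U_\ell|Y_\ell=y}\,\|\,p_{x',k}\big)\le\frac{N_{x',k}}{w}\le\frac{N_\ell}{w^2}.
\end{equation}
Let $\wh X$ be the best estimate of $X$ from $(U^{\ell-1},S)$. The variational bound on mutual information gives
\[
I_\ell\le\E\big[D(p_{X,K}\|p_{\wh X,K})\big]\le\ee(U^{\ell-1})\,N_\ell/w^2.
\]
Finally, $p_{x,k}\ge w\,p_{x_0,k_0}$ for any fixed $(x_0,k_0)$. Thus any estimate based on $(U^\ell,S)$ has at least $w$ times the error probability that it would have if $U_\ell$ were drawn independently from $p_{x_0,k_0}$. Hence $\ee(U^\ell)\ge w\,\ee(U^{\ell-1})$.
\end{IEEEproof}

\begin{lem} \label{lem:clip}
If $\Gamma F(\mu,\mu)\le\tau$, then $F(\mu,\nu)=F(\mu,\mu)$.
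\end{lem}
\begin{IEEEproof}
Clearly $F(\mu,\nu)\le F(\mu,\mu)$. Any minimizer for $F(\mu,\nu)$ therefore has $\ee(U^L)\le\tau/\Gamma$. If $\mu_L>\tau$, replace $U_L$ by a constant. This leaves the terms of the earlier sensors unchanged and saves at least $\mu_LN_L$. By Lemma \ref{lem:drop}, it increases the error probability by at most $\tau N_L$. The result is again a minimizer. Repeat for sensors $L-1,L-2,\ldots$ as long as their weights exceed $\tau$. At the end, the objectives for $F(\mu,\nu)$ and $F(\mu,\mu)$ take the same value.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:region}]
Let $D_\BT(\bR)$ be the least $D$ with $(\bR,D)\in\Rc_\BT$. This function is convex, lower semicontinuous, and nonincreasing. Suppose that $(\bR,D)\in\Rc$ and $D<D_\BT(\bR)$.

The map $s\mapsto D_\BT(\bR+s\mathbf 1)$ is continuous on $[0,\infty)$ and eventually equals $\ee(Y^L)$, which is at most $D$. We can therefore choose $s>0$ such that $\bR'=\bR+s\mathbf 1$ satisfies $D<D_\BT(\bR')$. In part (a), where $D<D_0$, we can also require $D_\BT(\bR')<D_0$. Let $-\mu$ be a subgradient of $D_\BT$ at the interior point $\bR'$. Then
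\[
F(\mu,\mu)=\mu\cdot\bR'+D_\BT(\bR')>\mu\cdot\bR+D.
\]
This contradicts \eqref{eq:outer} and Lemma \ref{lem:clip}, provided that $\Gamma F(\mu,\mu)\le\tau$.

In part (b), the proviso holds because constant test channels give $F(\mu,\mu)\le\ee_*$.

In part (a), the point $(\bR',D_\BT(\bR'))$ is a convex combination of points of the form \eqref{eq:BT}, all of which attain \eqref{eq:support}. One of them has distortion below $D_0$. Hence some minimizer for $F(\mu,\mu)$ has $\ee(U^L)<D_0$. By positivity, a sensor with $N_\ell=0$ has $U_\ell$ independent of $Y_\ell$, and we may take this $U_\ell$ to be constant. Let $j$ be the last sensor with $N_j>0$, if there is one. Replacing $U_j$ by a constant cannot lower the objective, so Lemma \ref{lem:drop} gives $\mu_jN_j\le\Gamma D_0N_j$. All active sensors thus have weights at most $\Gamma D_0$. Each rate is at most $\log|\Yc|$, so
\[
F(\mu,\mu)\le D_0+\Gamma D_0L\log|\Yc|=\tau/\Gamma.
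\]
Together with Proposition \ref{prop:ach}, this proves both parts.
\end{IEEEproof}

Inequality \eqref{eq:KL} also yields the lower bound used in Section \ref{sec:formulation}. Restricting to the event $\Delta_{xx'}\in[0,1]$ shows that $\Phi_k(a)\ge e^{-1}\omega(1)\min\{a_x,a_{x'}\}$. Any two pmfs satisfy $\sum_u\min\{P(u),P'(u)\}\ge\frac12e^{-D(P\|P')}$ \cite[Lemma 2.6]{Tsybakov2009}. Since $\sum_\ell N_\ell\le I(U^L;Y^L|S)$, positive channels give
\begin{equation} \label{eq:lower}
P_\BT(L,\Rsum)\ge\frac{\omega(1)}{2e}\,e^{-\Rsum/w^2}\qquad\text{for all }L,
\end{equation}
where time sharing is covered by the convexity of the right side.

\section{Examples} \label{sec:example}
\subsection{A Detector at a Random Distance}
Assume that $p(x|k)\ge e^{-d_0}$ for some $d_0$ and all $x,k$. Let the cue be
\begin{equation} \label{eq:cue}
T=(G,\ Gb_X+Z),
\end{equation}
where $(b_x)_{x\in\Xc}$ is the standard basis of $\mathbb R^\Xc$, $Z$ is a standard Gaussian vector, and $G\ge1$ is a gain. The variables $G$, $Z$, and $(X,K)$ are independent.

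Given $X=x$, $K=k$, and $G=g$, we have $\Delta_{xx'}=g^2+g(Z_x-Z_{x'})+d$, where $d=\log(p(x|k)/p(x'|k))\in[-d_0,d_0]$. Its density at $\lambda$ is
\begin{equation} \label{eq:density}
\frac{e^{-u^2/4}}{2g\sqrt\pi},\qquad u=g-\frac{\lambda-d}{g}.
\end{equation}
Given also $\Delta_{xx'}=\lambda$, the coordinate $Z_{x'}$ is Gaussian with mean $u/2$ and variance $1/2$. The event $\Ec_{xx'}$ occurs if $Z_{x'}\ge0$ and $Z_{x''}\le-d_0$ for all $x''\notin\{x,x'\}$. Hence, whenever $g^2\ge\lambda+d_0$, its conditional probability is at least a positive constant depending only on $M$ and $d_0$.

\begin{cor} \label{cor:heavy}
Let $1/G$ be the distance from the origin to a uniform point in the unit disc. Then the cue \eqref{eq:cue} has polynomial tails with $\beta=2$, and $\Omega(\Lambda)\le1$. It still has polynomial tails if it is shown with any fixed probability $\varepsilon>0$, independently of everything else, and is blank otherwise.
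\end{cor}
\begin{IEEEproof}
The gain has density $2g^{-3}$ on $[1,\infty)$. If $g-\sqrt{\lambda+d_0}\in[1,2]$, then $0\le u\le4+2d_0$. Integrating \eqref{eq:density} over this interval gives a constant times $(\sqrt{\lambda+d_0}+2)^{-4}$ as a lower bound. The upper bound follows from $g\ge1$. Blanking the cue reduces $\omega$ at most by the factor $\varepsilon$.
\end{IEEEproof}

\subsection{A Gaussian Cue}
\begin{cor} \label{cor:gauss}
Fix $L$ positive channels, assume $p(x|k)\ge e^{-d_0}$, and let $G=g$ be constant in \eqref{eq:cue}. Then $\Rc=\Rc_\BT$ for all sufficiently large $g$.
\end{cor}
\begin{IEEEproof}
Keep $\Lambda$ fixed and let $g\to\infty$. By \eqref{eq:density}, both $\omega(\Lambda)$ and $\Omega(\Lambda)$ are of order $e^{-g^2/4}/g$. The union bound gives $\ee_*=O(e^{-g^2/4}/g)$. Thus $\Gamma$ stays bounded, $\tau$ stays bounded away from zero, and $\ee_*\to0$. Theorem \ref{thm:region}(b) applies.
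\end{IEEEproof}

For a binary source the curvatures can be computed exactly, and a modest signal-to-noise ratio can suffice.

\begin{cor} \label{cor:bsc}
Let $X$ be uniform on $\{\pm1\}$, let $K$ be constant, and let $T=\sqrt\sigma X+Z$ with $Z$ standard Gaussian. Let the sensors have binary symmetric channels with crossover probability $p\in(0,1/2)$. Then $\Rc=\Rc_\BT$ whenever
\begin{equation} \label{eq:threshold}
\sigma\ge\frac{\pi L\log\frac{1-p}{p}}{4\arccos\big((1-2p)^2\big)}.
\end{equation}
\end{cor}
\begin{IEEEproof}
All relevant likelihood vectors lie in $\Ac_\Lambda$ with $\Lambda=L\log\frac{1-p}{p}$, and \eqref{eq:threshold} implies $\Lambda<2\sigma$. The joint density of $X=\pm1$ and $\log(\pi_+/\pi_-)=u$ is $f(u)e^{\pm u/2}$, where $f(u)\propto e^{-u^2/(8\sigma)}$. With $\lambda=\log(a_-/a_+)$, the computation in Lemma \ref{lem:curv} gives
\begin{align*}
-\Phi''&=\sqrt{a_+a_-}\,(r_+-r_-)^2f(\lambda),\\
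-\Psi''&=\sqrt{a_+a_-}\,(r_+-r_-)^2\int\frac{f(\lambda+u)}{2\cosh(u/2)}\,du.
\end{align*}
The ratio of the second to the first is
\[
\varrho(\lambda)=\int\frac{e^{-u^2/(8\sigma)}\cosh(u\lambda/(4\sigma))}{2\cosh(u/2)}\,du.
\]
The two factors in the numerator are oppositely monotone in $|u|$. Also, $\int\frac{\cosh(\kappa u)}{2\cosh(u/2)}du=\pi/\cos(\pi\kappa)$ for $|\kappa|<1/2$. Chebyshev's association inequality therefore gives
\[
\varrho(0)\le\varrho(\lambda)\le\varrho(0)/\cos(\pi\Lambda/(4\sigma))\qquad\text{for }|\lambda|\le\Lambda.
\]
Hence \eqref{eq:compare} and \eqref{eq:outer} hold with $\gamma=1/\varrho(0)$ and $\tau=\gamma\cos(\pi\Lambda/(4\sigma))$. By \eqref{eq:threshold}, $\tau\ge\gamma(1-2p)^2$.

Appendix \ref{app:sdpi} shows that $I_\ell\le(1-2p)^2(N_\ell+I_\ell)$. In the proof of Lemma \ref{lem:clip}, silencing the last active sensor, if its weight exceeds $\tau$, saves at least $\tau(N_\ell+I_\ell)$. It costs at most $\gamma I_\ell$, which is no larger. Thus $F(\mu,\nu)=F(\mu,\mu)$ for every $\mu$, and the proof of Theorem \ref{thm:region}(b) applies.
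\end{IEEEproof}

With two sensors, \eqref{eq:threshold} holds for $\sigma\ge1.31$ when $p=0.25$, and for $\sigma\ge3.94$ when $p=0.1$.

\section{Conclusion} \label{sec:conclusion}
A soft cue at the CEO forces an efficient code to convey the sensors' confidence along with their decision. For cues with polynomial tails and identical informative sensors with a positive channel, this makes Berger-Tung coding exactly optimal under Hamming distortion once the sum rate is of order $\log L$. With two-sided bounds on the log-odds density, the same comparison gives the rate region at small distortions, and at all distortions for an accurate Gaussian cue.

Two questions remain open. In the limit $L\to\infty$ we have only a doubly exponentially small gap, and our argument cannot remove it because $\omega(\Lambda)\le1/\Lambda$. For a finite context alphabet, and in particular for the original problem of \cite{BergerZV1996}, we have $\omega=0$, and we do not know whether Berger-Tung coding is exactly optimal at high rates.

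\appendices
\section{Cardinality Bound for \eqref{eq:F}} \label{app:card}
Fix all test channels except that of sensor $\ell$. Replace $p(u|y)$ by $\alpha_up(u|y)$, where $\alpha_u\ge0$ and $\sum_u\alpha_up(u|y)=1$ for every $y$. Every posterior distribution given $U_\ell=u$ and other variables is unchanged. Hence $H(Y_\ell|X,S,U_\ell)$, each $\hh(U^j)$, and $\ee(U^L)$ are affine in $\alpha$, and so is the objective in \eqref{eq:F}. After unused outputs are discarded, the feasible set is a polytope with $|\Yc|$ equality constraints. The minimum is attained at a vertex, which has at most $|\Yc|$ nonzero coordinates. Apply this to each sensor in turn.

\section{Omitted Part in Proof of Corollary \ref{cor:bsc}} \label{app:sdpi}
The inequality is an instance of the strong data processing inequality \cite{AhlswedeG1976}, and we include a direct proof. Condition on $(U^{\ell-1},S)$, and let $p_\pm=\PP[X=1|Y_\ell=\pm1]$. Put $A=\sqrt{p_+(1-p_-)}$ and $B=\sqrt{p_-(1-p_+)}$. Bayes' rule gives $A/B=(1-p)/p$, and the Cauchy-Schwarz inequality gives $A+B\le1$. Hence $0\le A-B\le1-2p$.

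For $s\in(0,1)$, let $m=sp_++(1-s)p_-$. The Cauchy-Schwarz inequality also gives $m(1-m)\ge s(1-s)(A+B)^2$. Since $p_+-p_-=A^2-B^2$,
\[
\frac{(p_+-p_-)^2}{m(1-m)}\le\frac{(1-2p)^2}{s(1-s)}.
\]
Thus $(1-2p)^2H_2(s)-H_2(m)$ is concave in $s$. Jensen's inequality with $s=\PP[Y_\ell=1|U_\ell]$ yields $I(X;U_\ell)\le(1-2p)^2I(Y_\ell;U_\ell)$. Averaging over $(U^{\ell-1},S)$ completes the proof.

\end{document}
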